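# The Exact Maximal Order of Iterations without Memory Using N Function Values, for Nonlinear Systems and Regular Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast a multi-step method can converge on a given budget of evaluations. Consider deterministic iterations without memory for a simple zero of a smooth map $F:\mathbb R^d\to\mathbb R^d$. Each iteration uses $N$ evaluations, where an evaluation is a value of $F$, or a Jacobian–vector product at a point whose value has already been taken. Let $c(t)$ be the number of ways to write $t$ as an ordered sum of the numbers $\binom{d+i}{d}$, $i\ge0$. We prove that the maximal local order is exactly $c(N-1)+c(N-d)$ for all $N>d\ge1$. For $d=1$ this is the Kung–Traub order $2^{N-1}$. An explicit multi-step Newton algorithm attains the order for $C^N$ maps, using function values only if desired. The same formula, with $d=n+m$, gives the maximal order for the smooth weighted complementarity problem at nonsingular, strictly complementary solutions. For $n+m\ge2$, the evaluations spent by the biquadratic two-step Newton algorithm suffice for order $n+m+5$.

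**Keywords:** weighted complementarity problem; multi-step Newton method; maximal order of convergence; Kung–Traub problem

**MSC:** 65H10; 65Y20; 90C33

## 1. Introduction

The weighted complementarity problem (WCP) of Potra [1] models market equilibria and weighted centering problems. Given $w\in\mathbb R^n_+$ and $G:\mathbb R^{2n+m}\to\mathbb R^{n+m}$, it asks for a triple $(x,y,u)$ with

$$x\in\mathbb R^n_+,\quad y\in\mathbb R^n_+,\quad xy=w,\quad G(x,y,u)=0. \tag{1}$$

Near a solution with $x+y>0$, this is a smooth system of $d=n+m$ equations on a known manifold of dimension $d$.

Several recent algorithms for the WCP raise the local order by adding Newton steps. Tang et al. [2] and Liu and Zhang [3] reach order three. Liu, Liu and Zhang [4] seek a more efficient method and reach order four with two values and two Jacobians. This line of work leads to a basic question: what is the highest order that $N$ evaluations can give in dimension $d$?

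For $d=1$ the answer is known. Kung and Traub [5] construct methods of order $2^{N-1}$ and conjecture that they are optimal. Woźniakowski [6] proves this when every derivative is accompanied by the lower ones at the same point, and Wasilkowski [7] treats further cases. Colbrook [8] proves the full conjecture. Castro Marín [9] proves the related Cordero–Torregrosa conjecture for systems, whose bound counts a whole Jacobian as one evaluation and does not depend on $d$.

For $d\ge2$, the frozen Jacobian method of Traub and Shamanskii [10,11] has order $N-d+1$. Brent [12] compares the efficiency of several families of methods, and Jankowska [13] studies secant methods with memory. To our knowledge, the maximal order as a function of $N$ has not been determined for any $d\ge2$.

We determine it for all $d$ and $N$. Put $b_i=\binom{d+i}{d}$ for $i\ge0$, and let $c(t)$ count the ordered sums of these numbers with total $t$. Thus $c(0)=1$, $c(t)=0$ for $t<0$, and

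$$c(t)=\sum_{i\ge0}c(t-b_i)\qquad(t\ge1). \tag{2}$$

Define

$$\omega(N)=\omega_d(N)=\begin{cases}1,&0\le N\le d,\\ c(N-1)+c(N-d),&N\ge d+1.\end{cases} \tag{3}$$

Our contributions are the following.

- We give an algorithm of order $\omega_d(N)$ at every simple zero of a $C^N$ map (Theorem 2). It needs only $N$ values of $F$ and no general position hypothesis on the sample points.
- We show that no deterministic iteration without memory does better with $N$ evaluations (Theorem 3). Jacobian–vector products are allowed at points where the value has been taken. The rules of the iteration are otherwise arbitrary.
- We show that $\omega_{n+m}(N)$ is the maximal order for the smooth WCP at nonsingular, strictly complementary solutions (Theorem 4). The upper bound persists under the monotonicity assumption of [4].

Several tools come from earlier work. Measuring order by the uncertainty that the data leave is due to Woźniakowski [14]. Building one hard function by successive perturbations follows Brent, Winograd and Wolfe [15], and an adversary based on Wronskians is used for $d=1$ in [8]. Least-norm interpolation is familiar from derivative-free optimization [16], and our volume estimate resembles arguments for greedy approximation [17]. The main new ingredient is Lemma 5, which controls a degeneracy of Wronskians that occurs only in several variables.

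Section 2 fixes the model and notation. Section 3 presents the algorithm, and Section 4 proves its order. Section 5 proves the matching upper bound. Section 6 treats the WCP, and Section 7 concludes.

## 2. Preliminaries

**Definition 1.** An *$N$-evaluation iteration* $\varphi$ receives a starting point $z^0\in\mathbb R^d$, makes at most $N$ queries, and returns a point $\varphi(F,z^0)$. A query asks for a vector $F(s)$, or for a vector $F'(s)v$ at a point $s$ whose value has already been queried. Each query and the output are arbitrary functions of $z^0$ and the earlier answers. The iteration has *order $p$* if

$$\|\varphi(F,z^0)-z^*\|=O(\|z^0-z^*\|^p)\qquad(z^0\to z^*)$$

for every real-analytic $F$ and every zero $z^*$ with $F'(z^*)$ nonsingular.

A value together with a full Jacobian therefore costs $d+1$ evaluations.

The number $b_i$ is the number of monomials of degree at most $i$. Set

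$$k(R)=\#\{i\ge0:b_i\le R\},\qquad e(R)=k(0)+\dots+k(R-1).$$

When the monomials are listed by degree, $k(R)$ is the degree of the $(R+1)$st one. Hence $e(R)$ is the least total degree of $R$ distinct multi-indices. We call a set of $R$ multi-indices *minimal* if its total degree is $e(R)$. Such a set consists of all multi-indices of degree less than $k(R)$ and possibly some of degree $k(R)$. Note that $1\le k(R)\le R$ for $R\ge1$.

Call a positive integer $r$ *marked* if $r=1$ or if $b_i-d<r\le b_i$ for some $i\ge1$. These intervals are disjoint, since $b_i-b_{i-1}\ge d$. Let $\mu(R)$ be the number of marked integers up to $R$. For $R\ge1$ and $j\ge d+1$, define

$$E(d+1,R)=\mu(R)+k(R),\qquad E(j+1,R)=E(j,R+1)+(k(R)-1)E(j,1). \tag{4}$$

**Lemma 1.** *The function $\omega$ is nondecreasing. For $N\ge d+1$,*

1. $E(N,1)=\omega(N)$;
2. $2\omega(N-d)\le\omega(N)\le2^N$.

**Proof of Lemma 1.** Iterating (4) gives

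$$E(N,1)=\mu(N-d)+k(N-d)+\sum_{j=d+1}^{N-1}(k(N-j)-1)E(j,1).$$

Put $\Theta=\sum_i\zeta^{b_i}$, $U=\zeta+\dots+\zeta^d$ and $\Omega=\sum_{N>d}E(N,1)\zeta^N$. Then

$$(1-\zeta)\Omega=\zeta^{d+1}+(\Theta-\zeta)U+\zeta^d\Theta+(\Theta-\zeta)\Omega .$$

Since $\zeta U=U-\zeta+\zeta^{d+1}$, this gives

$$\Omega=\frac{\zeta+\zeta^d}{1-\Theta}-\zeta^d-U.$$

By (2), $1/(1-\Theta)=\sum_tc(t)\zeta^t$, and part 1 follows.

The sequence $c$ is nondecreasing, so $\omega$ is too. For $t\ge1$ we have $c(t)\le2^{t-1}$, with equality if $d=1$. If $d\ge2$ and $t\ge1$, then (2) yields

$$c(t+d)-c(t)=\sum_{l=1}^d\sum_{i\ge1}c(t+l-b_i)\ge c(t-1)+\sum_{i\ge1}c(t+1-b_i)\ge c(t).$$

Thus $c(t+d)\ge2c(t)$ for all $d,t\ge1$. This proves part 2 for $N>2d$. For $d<N\le2d$, use $\omega(N)\ge2$ and $\omega(N-d)=1$. □

Let $\mathcal P_M$ denote the real polynomials on $\mathbb R^d$ of degree at most $M$. For $q=\sum_\gamma q_\gamma z^\gamma$, put

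$$\|q\|^2=\sum_\gamma\frac{\gamma!}{|\gamma|!}\,q_\gamma^2 .$$

For polynomials of bounded degree, this norm is equivalent to the maximum over any fixed ball, and $\|pq\|$ is comparable to $\|p\|\,\|q\|$. Both facts follow from compactness.

We use Kergin interpolation in the following form.

**Lemma 2** ([18,19]). *Let $s_0,\dots,s_r$ be points of the closed unit ball, not necessarily distinct, and let $f$ be $C^r$ near their convex hull. The polynomial*

$$\sum_{i=0}^r\int_{\Delta_i}f^{(i)}(t_0s_0+\dots+t_is_i)[z-s_0,\dots,z-s_{i-1}]\,dt_1\cdots dt_i,$$

*where $\Delta_i=\{t\ge0:t_0+\dots+t_i=1\}$, lies in $\mathcal P_r$. At a node occurring $\nu$ times, it matches all derivatives of $f$ of order less than $\nu$.*

The formula bounds the norm of this polynomial by the $C^r$ norm of $f$ on the convex hull, with a constant independent of the nodes.

## 3. Description of the Method

We describe one iteration, from $z^0$ to $\varphi(F,z^0)$. Write

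$$\mathcal K(z,z')=\sum_{i=2}^N\langle z-z^0,z'-z^0\rangle^i .$$

**Algorithm 1** A Multi-Step Newton Method

**Input:** $z^0\in\mathbb R^d$ and $N\ge d+1$.

**Step 0.** Evaluate $F(z^0)$. If it is zero, return $z^0$.

**Step 1.** Let $J$ be either $F'(z^0)$ or its forward difference approximation with step $\|F(z^0)\|^N$. Put $A(z)=F(z^0)+J(z-z^0)$ and $j=d+1$.

**Step 2.** Find vectors $g_l\in\mathbb R^d$ such that

$$T_j(z)=A(z)+\sum_{l=d+1}^{j-1}\mathcal K(z,z_l)\,g_l$$

satisfies $T_j(z_l)=F(z_l)$ for $d+1\le l<j$.

**Step 3.** Apply $N$ Newton steps to $T_j(z)=0$, starting at $z^0$. Call the result $z_j$.

**Step 4.** If $j=N$, return $z_N$. Otherwise evaluate $F(z_j)$, increase $j$ by one, and go to Step 2.

If a linear system cannot be solved, the algorithm returns $z^0$.

**Remark 1.**

1. The algorithm makes at most $N$ evaluations. Steps 2 and 3 make none.
2. The matrix $T_j'(z)$ differs from $J$ by a matrix of rank at most $j-d-1$. Apart from systems of this size, only $J$ has to be factorized.
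3. Take $z^0$ as the origin. Then $\mathcal K$ is the reproducing kernel of $\{q\in\mathcal P_N:q(0)=0,\ q'(0)=0\}$. Hence $T_j$ has least norm among the maps in $\mathcal P_N^d$ with linear part $A$ that interpolate $F$ at $z_{d+1},\dots,z_{j-1}$.

**Assumption 1.** *The map $F$ is $C^N$ near a zero $z^*$, and $F'(z^*)$ is nonsingular.*

In this section and the next, $z^0$ is the origin and $h=\|z^*\|>0$. The notation $a\lesssim b$ means $a\le Cb$ for small $h$, with $C$ depending only on $F$, its zero, $d$ and $N$. Set

$$X_j=\{q\in\mathcal P_N:q(0)=0,\ q'(0)=0,\ q(z_l)=0\text{ for }d+1\le l<j\},$$

$$\rho_j(z)=\max\{|q(z)|:q\in X_j,\ \|q\|\le1\}.$$

**Theorem 1.** *If Assumption 1 holds and $h$ is small, then every step of Algorithm 1 can be carried out. Moreover, $\|z_j-z^*\|\lesssim h^2$ and*

$$\|z_j-z^*\|\lesssim\min\{\rho_j(z_j),\rho_j(z^*)\}+h^{2^N}. \tag{5}$$

**Proof of Theorem 1.** We use induction on $j$. In both versions of Step 1, $\|J-F'(0)\|\lesssim h^N$.

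Fix $s$ with $\|s-z^*\|\le h/2$. Let $K$ be the Kergin interpolant of $F$ at $0,0,z_{d+1},\dots,z_{j-1},s$, and put

$$K_s(z)=K(z)+(J-F'(0))z\prod_{a\in\{z_{d+1},\dots,z_{j-1},s\}}\Big(1-\frac{\langle z,a\rangle}{\|a\|^2}\Big).$$

There are at most $N-1$ factors, and each $a$ has norm at least $h/2$. Hence $K_s\in\mathcal P_N^d$ and $\|K_s\|\lesssim1$. The map $K_s$ has linear part $A$ and agrees with $F$ at every $a$.

It follows that Step 2 is solvable and that $\|T_j\|\lesssim1$. Each component of $K_s-T_j$ lies in $X_j$, so

$$\|F(s)-T_j(s)\|\lesssim\rho_j(s). \tag{6}$$

Since $T_j'(0)=J$ has a bounded inverse and $\|T_j\|\lesssim1$, the map $T_j$ is uniformly bi-Lipschitz on a fixed ball about the origin. Also $\|T_j(0)\|\lesssim h$. Newton's method therefore converges quadratically, and

$$\|z_j\|\lesssim h,\qquad\|T_j(z_j)\|\lesssim h^{2^N}.$$

Taylor's formula at the origin gives $\|F(z_j)-T_j(z_j)\|\lesssim h^2$, whence $\|z_j-z^*\|\lesssim h^2$.

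Finally, $\|z_j-z^*\|$ is bounded by a constant times each of $\|F(z_j)\|$ and $\|T_j(z_j)-T_j(z^*)\|$. Applying (6) at $s=z_j$ and at $s=z^*$ gives (5). □

## 4. Local Convergence

**Theorem 2.** *If Assumption 1 holds, then both versions of Algorithm 1 satisfy*

$$\|z_N-z^*\|=O\big(\|z^0-z^*\|^{\omega(N)}\big).$$

**Proof of Theorem 2.** Put $r_j=\rho_j(z_j)$. For $l>j$, the elements of $X_l$ vanish at $z_j$, so

$$\rho_l(z)\lesssim\|z-z_j\|\qquad(\|z\|\le1). \tag{7}$$

If $r_j\le h^{2^N}$ for some $j$, then (5) and (7) give $\|z_N-z^*\|\lesssim h^{2^N}$, and we are done by Lemma 1. Otherwise, the same two estimates give

$$\|z_j-z^*\|\lesssim r_j,\qquad\|z_{j+1}-z_j\|\lesssim r_j,\qquad r_{j+1}\lesssim r_j. \tag{8}$$

For a subspace $X\subset\mathcal P_N$ and $1\le R\le N$, define

$$D_R(X,a,r)=r^{-e(R)}\max\big|\det(q_i(s_l))_{i,l=1}^R\big|.$$

The maximum is over $q_i\in X$ with $\|q_i\|\le1$ and over points with $\|s_l-a\|\le r$. We establish three estimates.

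**I. Passing to a smaller ball.** Expand the $q_i$ at any point $a'$. A nonzero term of the determinant uses $R$ distinct monomials. As a polynomial in $(s_1,\dots,s_R)$, the determinant thus vanishes to order at least $e(R)$ at $(a',\dots,a')$. Rescaling by $r$ and using equivalence of norms, we obtain

$$D_R(X,a',r')\lesssim D_R(X,a,r)\quad\text{if }\|a'-a\|\lesssim r\text{ and }0<r'\lesssim r. \tag{9}$$

**II. One evaluation.** Take polynomials and points that attain $D_R(X_{j+1},z_j,r_j)$. Append the point $z_j$ and a unit element of $X_j$ with value $r_j$ there. The other polynomials vanish at $z_j$, so the absolute value of the determinant is multiplied by $r_j$.

Write $\Phi(j,R)=D_R(X_j,z_j,r_j)$. Since $e(R+1)-e(R)=k(R)$, it follows from (8) and (9) that

$$\Phi(j+1,R)\lesssim\Phi(j,R+1)\,r_j^{\,k(R)-1}. \tag{10}$$

**III. The initial Jacobian.** Choose orthonormal coordinates $(\sigma,t)\in\mathbb R\times\mathbb R^{d-1}$ centered at $z_{d+1}$, in which $z^0=(-\eta,0)$ with $0<\eta\le2h$. For $q\in X_{d+1}$, the coefficient of $t^\gamma$ is divisible by $(\sigma+\eta)^{(2-|\gamma|)_+}$. Hence every unit element of $X_{d+1}$ is a combination, with bounded coefficients, of the polynomials

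$$(\sigma+\eta)^{(2-|\gamma|)_+}\sigma^it^\gamma .$$

On the ball of radius $h^2$ about $z_{d+1}$, such a polynomial is $O\big(h^{2(i+|\gamma|)+(2-|\gamma|)_+}\big)$.

For $i+|\gamma|=0$, the extra exponent $(2-|\gamma|)_+$ equals $2$. For each fixed value of $i+|\gamma|\ge1$, it equals $2$ once, equals $1$ exactly $d-1$ times, and is otherwise $0$. The $R$ smallest exponents therefore sum to $2e(R)+\mu(R)+k(R)$.

Expanding the determinant gives $D_R(X_{d+1},z_{d+1},h^2)\lesssim h^{E(d+1,R)}$. Since $r_{d+1}\lesssim h^2$, estimate (9) yields

$$\Phi(d+1,R)\lesssim h^{E(d+1,R)}. \tag{11}$$

Now $r_j\le\Phi(j,1)$. By (4), (10), (11) and induction, $\Phi(j,R)\lesssim h^{E(j,R)}$ for $R\le N+1-j$. In particular, $\|z_N-z^*\|\lesssim r_N\lesssim h^{\omega(N)}$. □

## 5. Optimality of the Order

**Theorem 3.** *Let $d,N\ge1$, and let $\varphi$ be an $N$-evaluation iteration in the sense of Definition 1. There is a real-analytic $F:\mathbb R^d\to\mathbb R^d$ with $\|F'-I\|\le1/4$ everywhere, whose unique zero $z^*$ has positive coordinates, such that*

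$$\limsup_{z^0\to z^*}\frac{\|\varphi(F,z^0)-z^*\|}{\|z^0-z^*\|^p}=\infty\qquad\text{for every }p>\omega(N).$$

Before answering each query, we move the zero by a perturbation that leaves the earlier answers unchanged. The task is to choose these moves so that room of size $h^{\omega(N)}$ remains at the end.

### 5.1. Perturbations That Preserve the Data

Place the starting point at the origin. Fix $0<h\le1/4$ and a small $\varepsilon>0$. In Sections 5.1 and 5.2, implied constants and bounds on degrees depend only on $d$, $N$ and $\varepsilon$.

Consider a sequence of at most $N$ functionals $\lambda_j$, with sample points $s_j$ in the closed unit ball. Each has one of two forms:

- a value $q\mapsto q(s_j)$ at a new point;
- a derivative $q\mapsto q'(s_j)v_j$ at an earlier point, with $v_j$ outside the span of the directions already used there.

Let $L_j$ be the set of polynomials annihilated by $\lambda_1,\dots,\lambda_j$. The product rule gives

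$$\lambda_{j+1}(gq)=g(s_{j+1})\,\lambda_{j+1}(q)\qquad(q\in L_j). \tag{12}$$

Thus each $L_j$ is an ideal.

We now put $X_j=L_j\cap\mathcal P_{2N+1}$ and use the Euclidean norm

$$|q|_h=\big(\|q\|^2+q(0)^2/h^2\big)^{1/2}.$$

In bounded degree, $|gq|_h\lesssim\|g\|\,|q|_h$. We write $\|\lambda_{j+1}\|$ for the norm of $\lambda_{j+1}$ on $X_j$. This norm is positive: multiply a suitable affine function by the factors $\|z-s\|^2$ belonging to the other sample points.

Let $H_{j,k}(z)$ be the subspace of $X_j$ whose derivatives of order less than $k$ vanish at $z$. With all maxima taken over polynomials of norm at most one, define

$$\rho_j(z)=\max_{q\in X_j}|q(z)|,\qquad a_{j,k}(z)=\max_{q\in H_{j,k}(z)}\ \max_{|\gamma|=k}|\partial^\gamma q(z)|,$$

$$W_{j,R}(z)=\max_{q_1,\dots,q_R\in X_j}\ \max_{\Lambda\text{ minimal}}\big|\det(\partial^\gamma q_i(z))_{\gamma\in\Lambda,\,i\le R}\big|.$$

In particular, $W_{j,1}=\rho_j$.

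Unit elements of $X_j$, and hence $\rho_j$, are $K$-Lipschitz on the unit ball, where $K=K(d,N)$. We also have $\rho_{j+1}\le\rho_j$, $\rho_j(0)\le h$, and $\rho_j(s_l)=0$ for $l\le j$.

Call a sequence $\alpha_0,\alpha_1,\dots$ *admissible* if

$$\|\alpha_0\|=h,\qquad\|\alpha_{j+1}-\alpha_j\|\le\varepsilon\rho_j(\alpha_j).$$

While $\|\alpha_j\|\le2h$, a move has length at most $\varepsilon(1+2K)h$. A move with index $j\ge l$ multiplies both $\rho_l$ and the distance to $s_l$ by at least $1-K\varepsilon$. For $\varepsilon\le\varepsilon_0(d,N)$ and $l\le j\le N+1$, it follows that

$$\frac h2\le\|\alpha_j\|\le2h,\qquad\rho_l(\alpha_j)\ge\tfrac12\rho_l(\alpha_l),\qquad\|\alpha_j-s_l\|\ge\tfrac12\|\alpha_l-s_l\|. \tag{13}$$

**Lemma 3.** *Let $j<N$, and let $\varepsilon_0(d,N)$ be small enough.*

1. *Let $f\in L_j$ have bounded degree, and let $\|z\|\le1$. There is $\hat f\in X_j$ with $|\hat f|_h\lesssim|f|_h$ and $\lambda_{j+1}(\hat f)=\lambda_{j+1}(f)$ that has the same derivatives as $f$ up to order $N$ at $z$.*
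2. *If $\|\alpha\|\le2h$ and $\|\beta-\alpha\|\le\varepsilon\rho_j(\alpha)$, then for $1\le R,k\le N$,*
$$W_{j,R}(\beta)\gtrsim W_{j,R}(\alpha),\qquad a_{j,k}(\beta)\lesssim a_{j,k}(\alpha).$$

**Proof of Lemma 3.** For part 1, apply Lemma 2 with the nodes $0,s_1,\dots,s_{j+1}$ and $N+1$ copies of $z$. A point that carries a derivative condition occurs at least twice, so all the conditions are preserved.

For part 2, assume $\beta\ne\alpha$. Choose a unit $q\in X_j$ with $q(\alpha)=\rho_j(\alpha)$. Then $q(\beta)\ge q(\alpha)/2$. The map

$$\Psi(z)=z+\frac{q(z)}{q(\beta)}(\alpha-\beta)$$

sends $\beta$ to $\alpha$, and $\|\Psi'-I\|\le2K\varepsilon\le1/2$ on the unit ball. For $f\in X_j$, the difference $f\circ\Psi-f$ is a multiple of $q$. Hence $f\circ\Psi\in L_j$ and $|f\circ\Psi|_h\lesssim|f|_h$.

By the chain rule for $\Psi^{-1}$, each $\partial^\gamma f(\alpha)$ is a bounded combination of derivatives of $f\circ\Psi$ at $\beta$ of order at most $|\gamma|$. A determinant indexed by a minimal set therefore expands into determinants indexed by minimal sets. With part 1, this proves the first inequality.

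For the second, use the map $z\mapsto z+q(z)(\beta-\alpha)/q(\alpha)$ in the same way. It carries elements of $H_{j,k}(\beta)$ to elements of $L_j$ that vanish to order $k$ at $\alpha$ and have comparable $k$th derivatives. □

We refer to part 1 as *degree reduction*.

For functionals on a Euclidean space, let $\operatorname{vol}$ denote the square root of their Gram determinant. Then $W_{j,R}(z)$ is the largest volume of a family $(\partial^\gamma|_z)_{\gamma\in\Lambda}$ on $X_j$ with $\Lambda$ minimal. For two families $\mathcal A$ and $\mathcal B$,

$$\operatorname{vol}(\mathcal A,\mathcal B)=\operatorname{vol}(\mathcal A)\,\operatorname{vol}(\mathcal B|_{\ker\mathcal A}). \tag{14}$$

**Lemma 4.** *Let $\lambda=\lambda_{j+1}$, $1\le R<N$, $k=k(R)$ and $H=H_{j,k}(z)$. Then*

$$a_{j,k}(z)\,\|\lambda\|\,W_{j+1,R}(z)\gtrsim\|\lambda|_H\|\,W_{j,R+1}(z).$$

**Proof of Lemma 4.** We may assume that the right side is positive. Let $V$ be the volume on $X_j$ of the derivatives at $z$ of order less than $k$. By (14),

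$$W_{j,R+1}(z)=V\operatorname{vol}(\xi_0,\dots,\xi_i),$$

where the $\xi_l$ are derivatives of order $k$ restricted to $H$, and $i=R-b_{k-1}$.

Put $\hat\lambda=\lambda|_H/\|\lambda|_H\|$, and split each $\xi_l$ into a multiple of $\hat\lambda$ and an orthogonal part. The exterior product of the $\xi_l$ then has at most $i+2$ nonzero terms. Since $\|\xi_l\|\le a_{j,k}(z)$, we get

$$\operatorname{vol}(\xi_0,\dots,\xi_i)\le(i+2)\,a_{j,k}(z)\max_l\operatorname{vol}\big(\hat\lambda,(\xi_r)_{r\ne l}\big).$$

Applying (14) twice shows that $V\operatorname{vol}(\lambda|_H,(\xi_r)_{r\ne l})\le\|\lambda\|\,W_{j+1,R}(z)$ for every $l$. The lemma follows. □

### 5.2. Moving the Zero

We will maintain the estimates

$$\rho_l(\alpha_l)\gtrsim h^{\omega(l)},\qquad\|\alpha_l-s_l\|\gtrsim h^{\omega(l-1)}. \tag{15}$$

To use Lemma 4, we need a polynomial that vanishes to order $k$ at the new zero but is large under the new functional. We produce it by a change of variables.

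Fix $j$. Write $\alpha=\alpha_j$, $s=s_{j+1}$, $\lambda=\lambda_{j+1}$ and $\tau=h^{\omega(j)}$. Choose a unit $q\in X_j$ with $\lambda(q)=\|\lambda\|$. Then $q(s)=\rho_j(s)$: both sides equal $\|\lambda\|$ for a value and $0$ for a derivative.

For $v\in\mathbb R^d$ and $f\in L_j$, put

$$\Psi_v(z)=z+q(z)v,\qquad Q_f(v)=\lambda(f\circ\Psi_v).$$

By Taylor's formula and (12), $Q_f$ is the polynomial

$$Q_f(v)=\lambda(f)+\|\lambda\|\sum_{|\gamma|\ge1}\rho_j(s)^{|\gamma|-1}\frac{\partial^\gamma f(s)}{\gamma!}\,v^\gamma, \tag{16}$$

with the convention $0^0=1$.

**Lemma 5.** *Let $d+1\le j<N$. Suppose that $\alpha_0,\dots,\alpha_j$ is admissible and that (15) holds for $1\le l\le j$. For each $1\le k\le N$, there is $f\in L_j$ of bounded degree, with $|f|_h\lesssim1$ and vanishing to order at least $k$ at $\alpha$, such that*

$$\|Q_f\|\gtrsim\|\lambda\|\,a_{j,k}(\alpha)\,\tau^{k-1}. \tag{17}$$

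**Proof of Lemma 5.** Write $a=a_{j,k}(\alpha)$ and $\delta=\|s-\alpha\|$. By (15), there is $q_*\in X_j$ with $q_*(\alpha)=\tau$ and $|q_*|_h\lesssim1$.

Let $g$ be an affine function with unit gradient, $g(\alpha)=0$ and $g(s)=\delta$. Degree reduction of $q_*g^k$ shows that $\tau\lesssim a\lesssim1$. By (12), the choice $f=qg^k$ gives

$$\|Q_f\|\ge|\lambda(f)|=\|\lambda\|\,\delta^k. \tag{18}$$

Let $\theta>0$ be small, depending only on $d$, $N$ and $\varepsilon$. We distinguish three cases.

**Case 1: $k=1$ or $\rho_j(s)\ge\theta\tau$.**

If $\delta>\theta a$, then $\delta^k\gtrsim a^k\gtrsim a\tau^{k-1}$, and (18) suffices.

Otherwise, take a unit $f\in H_{j,k}(\alpha)$ and $|\gamma|=k$ with $|\partial^\gamma f(\alpha)|=a$. Since $\delta\le\theta a$, we have $|\partial^\gamma f(s)|\ge a/2$. The coefficient of $v^\gamma$ in (16) gives (17).

**Case 2: $k\ge2$ and $\delta\ge\theta\sqrt\tau$.**

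Here $\delta^k\gtrsim\tau^{k/2}\ge\tau^{k-1}$, and (18) suffices.

**Case 3: $k\ge2$, $\rho_j(s)<\theta\tau$ and $\delta<\theta\sqrt\tau$.**

We go back to the index $i=j-d+1$. By Lemma 1, $h^{\omega(i-1)}\ge\sqrt\tau$. Hence (13) and (15) provide a unit $q_0\in X_{i-1}$ and an affine $g_0$ with unit gradient such that

$$q_0(\alpha)\gtrsim\sqrt\tau,\qquad g_0(s_i)=0,\qquad g_0(\alpha)=\|\alpha-s_i\|\gtrsim\sqrt\tau .$$

Put

$$p=\frac{\tau\,q_0g_0}{q_0(\alpha)g_0(\alpha)}-q_* .$$

By (12), $p\in L_i$. Also $|p|_h\lesssim1$ and $p(\alpha)=0$.

Because $\delta<\theta\sqrt\tau$, the first term of $p$ is at least $\tau/2$ at $s$. The second satisfies $|q_*(s)|\le|q_*|_h\,\rho_j(s)\le\tau/4$. Thus

$$p(s)\ge\tau/4. \tag{19}$$

Next we choose an affine $\ell$ with unit gradient such that $\ell(\alpha)=0$ and $\ell L_i\subset L_j$. For each of the $d-1$ indices $l=i+1,\dots,j$, we impose one homogeneous linear condition on the gradient:

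- if $\lambda_l$ is a derivative at a point first sampled after index $i$, we require $\ell'v_l=0$;
- otherwise, we require $\ell(s_l)=0$.

There are $d$ unknowns, so such an $\ell$ exists. It vanishes at all of $s_{i+1},\dots,s_j$, and the product rule gives $\ell L_i\subset L_j$.

Take $f=\ell p^{k-1}$. It lies in $L_j$ and vanishes to order at least $k$ at $\alpha$.

If $\lambda$ is a value, then

$$Q_f(v)=\ell(s+\|\lambda\|v)\;p(s+\|\lambda\|v)^{k-1}.$$

As polynomials in $v$, the two factors have norms at least $\|\lambda\|$ and $(\tau/4)^{k-1}$. This gives (17).

If $\lambda$ is a derivative, then $s$ is an earlier sample point. By (19) and $p\in L_i$, it was first sampled after index $i$, so $\ell(s)=0$. Therefore $\|f'(s)\|=p(s)^{k-1}$, and the linear terms of (16) give (17). □

**Lemma 6.** *Starting from any $\alpha_0$ with $\|\alpha_0\|=h$, one can choose an admissible sequence that satisfies (15) for every $l\ge1$. The choice of $\alpha_l$ requires no knowledge of the functionals after $\lambda_l$.*

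**Proof of Lemma 6.** We prove in addition that

$$W_{j,R}(\alpha_j)\gtrsim h^{E(j,R)}\qquad(j\ge d+1,\ 1\le R\le N+1-j). \tag{20}$$

By Lemma 1, the case $R=1$ is the first estimate in (15). The constant polynomial $h$ shows that $\rho_0(\alpha_0)\gtrsim h$.

**I. The indices $1\le j\le d$.** At most $d$ conditions have been imposed, and the first is a value. Thus $L_j$ contains an affine $\ell$ with unit gradient.

Move from $\alpha_{j-1}$ by $\varepsilon\rho_{j-1}(\alpha_{j-1})$ along this gradient, with the sign that increases $|\ell|$. Then

$$\|\alpha_j-s_j\|\ge|\ell(\alpha_j)|\gtrsim h.$$

The polynomial $h\ell/\ell(\alpha_j)$ has bounded norm $|\cdot|_h$, so $\rho_j(\alpha_j)\gtrsim h$.

**II. The index $d+1$.** Move each coordinate of $\alpha_d$ by $\varepsilon\rho_d(\alpha_d)/\sqrt d$ away from the corresponding coordinate of $s=s_{d+1}$. For the resulting point $\beta=\alpha_{d+1}$, every coordinate of $s-\beta$ has absolute value $\gtrsim h$. By (13), there is $q_*\in X_d$ with $q_*(\beta)=h$ and $|q_*|_h\lesssim1$.

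For each $1\le i\le N$, consider the homogeneous forms of degree $i$ in $z-\beta$. Those in $L_d$ form a subspace of codimension at most $d$. Choose a basis, orthonormal in the coefficients, of which all but the last $d$ members lie in $L_d$. Multiply the last $d$ members by $q_*$.

List $q_*$ first and then these polynomials by increasing $i$. They all lie in $L_d$ and have bounded norm $|\cdot|_h$. Their matrix of derivatives at $\beta$ is block triangular, and a factor $h$ occurs in the diagonal blocks exactly at the marked positions. Take the first $R$ polynomials, apply degree reduction, and choose a largest minor in the last block. This gives

$$W_{d,R}(\beta)\gtrsim h^{\mu(R)}.$$

Let $\Lambda$ attain $W_{d,R}(\beta)$, and choose $\gamma\notin\Lambda$ with $|\gamma|=k(R)$. Let $q\in X_d$ be a unit element with $\lambda_{d+1}(q)=\|\lambda_{d+1}\|$. The polynomial $(z-\beta)^\gamma q$ is annihilated by the derivatives at $\beta$ indexed by $\Lambda$. By (12), its image under $\lambda_{d+1}$ has absolute value $\gtrsim h^{k(R)}\|\lambda_{d+1}\|$.

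Degree reduction and (14) now give

$$W_{d+1,R}(\beta)\gtrsim h^{k(R)}W_{d,R}(\beta)\gtrsim h^{E(d+1,R)}.$$

**III. From $j\ge d+1$ to $j+1$.** Use the notation preceding Lemma 5, and let $f_1,\dots,f_N$ be the polynomials that it provides. Consider also

$$Q_0(v)=\|s+q(s)v-\alpha\|^2 .$$

Since $q(s)+K\|s-\alpha\|\ge\rho_j(\alpha)\gtrsim\tau$, we have $\|Q_0\|\gtrsim\tau^2$.

There is one $v$ with $\|v\|\le\varepsilon/2$ such that $|Q(v)|\gtrsim\|Q\|$ for every $Q\in\{Q_0,Q_{f_1},\dots,Q_{f_N}\}$. Indeed, the product of the normalized polynomials has maximum $\gtrsim1$ on this ball, while each factor is $\lesssim1$.

The map $z\mapsto\alpha-q(z)v$ is a contraction of the ball of radius $\varepsilon\rho_j(\alpha)$ about $\alpha$. Let $\alpha_{j+1}=\beta$ be its fixed point. The move is admissible, and $\Psi_v(\beta)=\alpha$. Hence

$$2\|s-\beta\|\ge\|\Psi_v(s)-\alpha\|=Q_0(v)^{1/2}\gtrsim\tau,$$

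which is the second estimate in (15).

The polynomial $f_k\circ\Psi_v$ lies in $L_j$, has bounded norm, and vanishes to order at least $k$ at $\beta$. By Lemmas 3 and 5,

$$\|\lambda|_{H_{j,k}(\beta)}\|\gtrsim|Q_{f_k}(v)|\gtrsim\|\lambda\|\,a_{j,k}(\beta)\,\tau^{k-1}.$$

Here $a_{j,k}(\beta)>0$, because $\rho_j(\beta)>0$ and $L_j$ is an ideal. Lemmas 3 and 4 therefore yield, for $R\le N-j$,

$$W_{j+1,R}(\beta)\gtrsim W_{j,R+1}(\alpha)\,\tau^{k(R)-1}\gtrsim h^{E(j+1,R)}.$$

This proves (20) for $j+1$ and completes the induction. □

### 5.3. Construction of a Single Map

**Proof of Theorem 3.** Start with $F_0(z)=z-(1,\dots,1)^T$. We add perturbations in rounds $t=1,2,\dots$, each of the form $e^{-z^Tz}$ times a real polynomial map. Their total size, and that of their Jacobians, will be at most $1/4$ on $\mathbb R^d$. Every intermediate map then has a unique zero, which has positive coordinates. A further perturbation of size $\eta$ moves this zero by at most $2\eta$.

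**I. One round.** Let $Y$ be the finite set of points queried in earlier rounds. Suppose that the zero $\alpha_0$ of $F_{t-1}$ is not in $Y$, and put

$$\psi(z)=e^{-z^Tz}\prod_{s\in Y}\|z-s\|^2 .$$

Choose a starting point $z^0_t$ at distance $h$ from $\alpha_0$, and run $\varphi$. We apply Section 5.2 in coordinates centered at $z^0_t$.

A query at a point $s$ with $\|s-z^0_t\|>1$ is answered from the current map. We then multiply $\psi$ by $\|z-s\|^2/\|z^0_t-s\|^2$. A repeated value, or a derivative in the span of earlier directions at the same point, is also answered from the current map.

Every other query defines the next functional $\lambda_{j+1}$. Choose $\beta=\alpha_{j+1}$ by Lemma 6, and take a unit $q\in X_j$ with $q(\alpha_j)=\rho_j(\alpha_j)$. Before answering, replace the current map $F$ by

$$F-\frac{\psi q}{\psi(\beta)q(\beta)}\,F(\beta). \tag{21}$$

This moves the zero to $\beta$ and preserves all earlier answers.

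We have $\|F(\beta)\|\le2\varepsilon\rho_j(\alpha_j)$ and $q(\beta)\ge\rho_j(\alpha_j)/2$. For small $h$, the number $\psi(\beta)$ is bounded below, and the factors inserted into $\psi$ have bounded coefficients. Thus the perturbation in (21) is $e^{-z^Tz}$ times a polynomial map of bounded degree with coefficients $O(\varepsilon)$. These bounds may depend on $Y$ and $\alpha_0$, but not on $h$, $\varepsilon$ or the queries of this round.

Suppose that $\varphi$ returns after $j\le N$ functionals have been defined. Make one more move of the form (21), of length $\varepsilon\rho_j(\alpha_j)$ and directed away from the output. Call the resulting map $F_t$ and its zero $z^*_t$. By (13) and (15),

$$\frac h2\le\|z^0_t-z^*_t\|\le2h,\qquad\|\varphi(F_t,z^0_t)-z^*_t\|\ge c_\varepsilon h^{\omega(N)},$$

where $c_\varepsilon>0$ does not depend on $h$. For small $h$, the point $z^*_t$ is neither in $Y$ nor a query point of this round.

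First choose $\varepsilon$ to make $F_t-F_{t-1}$ as small as desired, both in the $C^1$ norm on $\mathbb R^d$ and uniformly on the complex ball of radius $t$. Then choose $h$ so small that

$$0<\|z^0_t-z^*_t\|<\frac1t,\qquad\|\varphi(F_t,z^0_t)-z^*_t\|>t\,\|z^0_t-z^*_t\|^{\omega(N)+1/t}. \tag{22}$$

**II. The limit.** Let the sizes of the perturbations decrease so fast that $F_t$ converges to an entire map $F$ with the stated bounds. Require also that each of the strict inequalities (22) survives when $z^*_t$ is replaced by the zero $z^*$ of $F$. Only finitely many such requirements are present in any round.

All perturbations after round $t$ vanish, with their Jacobians, at the query points of that round. Hence $\varphi(F,z^0_t)=\varphi(F_t,z^0_t)$, and (22) proves the theorem. □

## 6. Application to the WCP

Call a solution of (1) *regular* if $x^*+y^*>0$ and the Jacobian of $(xy-w,\,G)$ is nonsingular there. The first condition is automatic when $w>0$.

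An $N$-evaluation iteration for the WCP is defined as in Definition 1. It knows $w$ and may query $G$ anywhere in $\mathbb R^{2n+m}$. Its order is measured at the regular solutions of problems with real-analytic $G$.

The monotonicity assumption of [4], with the rank condition placed on the free variables, is

$$\operatorname{rank}G'_u=m,\qquad G'_x\Delta x+G'_y\Delta y+G'_u\Delta u=0\ \Longrightarrow\ \langle\Delta x,\Delta y\rangle\ge0. \tag{23}$$

**Theorem 4.** *Let $n\ge1$, $m\ge0$, $w\in\mathbb R^n_+$ and $N>n+m$. The maximal order of $N$-evaluation iterations for the WCP is $\omega_{n+m}(N)$. It is attained with values of $G$ only, at every regular solution near which $G$ is $C^N$. No higher order is possible even if (23) holds everywhere and the solution is unique.*

**Proof of Theorem 4.** With operations taken componentwise, define

$$S(t,u)=\Big(\frac{\sqrt{t^2+4w}+t}{2},\ \frac{\sqrt{t^2+4w}-t}{2},\ u\Big),\qquad\pi(x,y,u)=(x-y,u).$$

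The map $S$ is a Lipschitz bijection from $\mathbb R^{n+m}$ onto $\{(x,y,u):x,y\ge0,\ xy=w\}$, and $\pi$ is its inverse on this set.

At a regular solution, $t^2+4w=(x^*+y^*)^2>0$, so $S$ is analytic there. Its Jacobian is injective, with range equal to the kernel of the Jacobian of $xy-w$. Hence $F=G\circ S$ satisfies Assumption 1. Apply $\pi$ to the starting point, run Algorithm 1 on $F$, and apply $S$ to the result. By Theorem 2, this iteration has order $\omega_{n+m}(N)$.

Conversely, take any $N$-evaluation iteration for the WCP. Given $F$ and $z^0$, run it on $G=F\circ\pi$ from $S(z^0)$, and apply $\pi$ to its output. This defines an $N$-evaluation iteration for $F$.

Let $F$ be the map that Theorem 3 provides for this iteration. Since $G\circ S=F$, the WCP has the unique solution $S(z^*)$. It is regular because $F'(z^*)$ is nonsingular and $z^*$ has no zero coordinate. The kernel of $G'$ is $\{\Delta x=\Delta y,\ \Delta u=0\}$ everywhere, so (23) holds. As $S$ and $\pi$ are Lipschitz, an order above $\omega_{n+m}(N)$ on this problem would contradict Theorem 3. □

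Table 1 lists values computed from (2) and (3).

**Table 1.** The maximal order $\omega_d(N)$.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $d=1$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 | 2048 |
| $d=2$ | 1 | 2 | 3 | 5 | 7 | 11 | 18 | 27 | 41 | 65 | 101 |
| $d=3$ | 1 | 1 | 2 | 3 | 4 | 6 | 8 | 11 | 15 | 22 | 31 |
| $d=4$ | 1 | 1 | 1 | 2 | 3 | 4 | 5 | 7 | 9 | 12 | 16 |

For $d<N\le2d$, formula (3) gives $\omega_d(N)=N-d+1$, so the frozen Jacobian method is optimal in this range. It first falls short at $N=2d+1$, where the maximal order is $d+3$.

The two-step algorithm of [4] evaluates $G$ and its Jacobian at two points, which costs at least $2d+2$ evaluations with $d=n+m$. For $d\ge2$ we have $\omega_d(2d+2)=d+5$. For sufficiently smooth $G$, the budget that gives order four in [4] therefore suffices for order $n+m+5$.

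## 7. Conclusions

We determined the maximal local order of deterministic iterations without memory, in every dimension, for function values and Jacobian–vector products at sampled points. For $N>d$ the order is $c(N-1)+c(N-d)$. It is attained by taking one Jacobian, or its difference approximation, and then sampling at the zeros of successive least-norm interpolants. The same order is maximal for the smooth WCP at regular solutions.

These results are local and assume exact arithmetic, and the constants depend on $N$. They do not cover higher derivatives, derivatives at points where the value is not taken, or separately charged evaluations of single components. For $d=1$, arbitrary derivative evaluations do not raise the order [8]. Whether the same holds for $d\ge2$ is left open.
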